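# The Quantum Limit for Imaging an Arbitrary Incoherent Source

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately an unknown incoherent source can be reconstructed from $N$ photons when every quantum measurement is allowed. The source is an arbitrary probability measure on a ball, and the error is the Wasserstein distance. For the Gaussian and Airy point spread functions, in every dimension, we find the exact asymptotics of the minimax error, both for the best measurement and for an ordinary camera. In a narrow field of view, the best measurement is exactly twice as accurate as the camera. In a wide field, the factor is $\sqrt2$ for the Gaussian and $1$ for the Airy function, so that Abbe's limit binds all measurements. For $k$ point sources with no minimal separation, the optimal rate is $N^{-1/(2k)}$. The method starts from the observation that the squared kernel used by Cloninger and Mhaskar to detect the support of a measure is a photon detection probability.

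## 1. Introduction

This paper determines how much quantum measurements can improve the passive imaging of a general object, using an idea from work on clustering. Section 1.1 states the problem and Section 1.2 explains the idea. Section 1.3 previews the results, Section 1.4 compares them with earlier work, and Section 1.5 gives the plan of the paper.

### 1.1 Imaging with $N$ photons

A weak incoherent source is described by its normalized brightness, a probability measure $\mu$. Each collected photon is in a mixed state $\rho_\mu$. A camera records the position of the photon, and so samples a blurred copy of $\mu$.

Tsang, Nair and Lu [2] discovered that other measurements of $\rho_\mu$ resolve two nearby points far better than a camera does. Extending this theory to general objects has been a central aim of the subject ever since; see the survey [6]. We address the following question.

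> *If nothing is known about the object except a region containing it, how accurately can it be reconstructed from $N$ photons, and how much is lost by using a camera?*

### 1.2 Motivation for the method

Cloninger and Mhaskar [1] treat classification as a source separation problem in which the sources are continua. They locate the support of $\mu$ through

$$\int\Phi_n(x,y)^2\,d\mu(y),\tag{1.1}$$

where $\Phi_n$ is a localized kernel made of Hermite functions. They square the kernel to prevent cancellation along a continuum.

In optics, Born's rule does the squaring. With a Gaussian point spread function, a photon emitted at $y$ has amplitude $e^{-|y|^2/8}(y/2)^\alpha/\sqrt{\alpha!}$ in the Hermite–Gauss mode of index $\alpha$. Up to scaling, (1.1) is therefore the probability of finding the photon in a single mode.

The variance of a count is at most its mean. As a result, integrating the *square* of a polynomial of degree $n$ by counting photons costs about as much as integrating the polynomial itself with a camera. This doubles the accessible degree. We show that no measurement does better.

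### 1.3 From point sources to continua

Three difficulties separate this observation from an answer.

1. The object has infinitely many parameters, and the relevant degree grows with $N$. Bounds for each fixed moment do not suffice.
2. The lower bounds must cover biased estimators and joint measurements on all photons.
3. The gain is a constant factor, so it is invisible unless the upper and lower bounds have the same leading constant.

We reduce both bounds to one deterministic problem on the torus, whose value is a constant $\kappa_q$ depending only on the dimension $q$. For a field of view of radius $R$, the minimax errors are asymptotically as follows.

| Setting | Best measurement | Camera |
|---|---|---|
| Airy, fixed $R$ | $\kappa_qR\,\frac{\log\log N}{\log N}$ | twice as large |
| Gaussian, fixed $R$ | $\frac{\kappa_qR}{2}\,\frac{\log\log N}{\log N}$ | twice as large |
| Airy, wide field | $\kappa_q/2$ | the same |
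| Gaussian, wide field | $\kappa_q/\sqrt{2\log N}$ | $\sqrt2$ times as large |

### 1.4 Relation to earlier work

The closest results are those of Tsang [3, 5] and of Zhou and Jiang [7]. They estimate moments from squared mode amplitudes and prove Cramér–Rao bounds for a moment of fixed order as the object shrinks to a point. The doubling of the accessible degree is already visible in those bounds. Grace and Guha [10] study tests between known small objects, and full reconstructions have been demonstrated experimentally [11]. To the best of our knowledge, the quantum minimax error for a general object has not been determined before.

For point sources, Tsang [4] gives worst-case bounds for the separation of two equal sources. The quantum Fisher information degenerates when two sources have unknown brightness [8] and when there are more sources [9]. Theorem 3.3 gives the minimax rate for every number of sources. Its lower bound uses a purification in the manner of [5], and its upper bound borrows from adaptive tomography [19] the idea of measuring in an estimated eigenbasis.

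A camera with Gaussian blur poses a deconvolution problem. Wasserstein rates are known up to constants [14, 16], and singular measures are studied in [17]. The rate for $k$ atoms is $N^{-1/(4k-2)}$ [13, 14, 15]. Our Lemma 5.4 is a square-root counterpart of the moment comparisons in [14], and it uses the projection argument of [15]. Chen and Moitra [12] prove a diffraction limit for a camera observing many Airy disks. Wasserstein approximation from trigonometric moments is studied in [18].

### 1.5 Outline

Section 2 contains the definitions and Section 3 the theorems. The measurements are described in Section 4, and the proofs are in Section 5.

## 2. Notation and definitions

Fix an integer $q\ge1$. Let $\mathbb B$ be the closed Euclidean unit ball in $\mathbb R^q$, and $\lambda$ the uniform probability measure on it. The torus $\mathbb T^q=\mathbb R^q/(2\pi\mathbb Z)^q$ carries the flat metric, and we regard $\mathbb B$ also as a subset of it.

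We write $\Pi_n$ for the real polynomials of total degree at most $n$, and $\|g\|_X$ for the supremum norm on $X$. The probability measures on $X$ form the set $\mathcal P(X)$, and $s_\#\mu$ is the image of $\mu$ under a map $s$. The $1$-Wasserstein distance is denoted by $W$. It is convex in each argument, and an $L$-Lipschitz map increases it by at most the factor $L$. The symbol $\sim$ means that the ratio tends to $1$.

**Constant convention.** *The letters $c,c'$ stand for positive constants that may change at each occurrence. They depend on $q$ and on parameters explicitly held fixed, but never on $N$, $n$ or the object. They may depend on $R$ only in Theorem 3.3 and its proof.*

### 2.1 Instruments

An instrument is given by a unit vector $\psi\in L^2(\mathbb R^q)$, with unitary Fourier transform $\hat\psi$. We treat the two standard instruments and attach an index $b$ to each.

* **(G)** $\psi$ is the positive square root of the standard normal density, and $b=1/2$.
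* **(A)** $\hat\psi$ is the normalized indicator of $\mathbb B$, and $b=1$. This is a slit for $q=1$, and gives the Airy pattern for $q=2$.

Put $\psi_x=\psi(\cdot-x)$, $h=|\psi|^2$ and $\chi(\xi)=\int e^{i\xi\cdot x}h(x)\,dx$. An *object* is a measure $\mu\in\mathcal P(\mathbb B)$, where $y\in\mathbb B$ represents the physical position $Ry$. Its one-photon state and its image are

$$\rho_\mu=\int|\psi_{Ry}\rangle\langle\psi_{Ry}|\,d\mu(y),\qquad f_\mu(x)=\int h(x-Ry)\,d\mu(y).$$

As usual for weak sources [2, 6], $N$ detected photons are in the state $\rho_\mu^{\otimes N}$.

### 2.2 Risks

**Definition 2.1.** The *quantum risk* is

$$\mathcal Q(N,R)=R\,\inf_{\tilde\mu}\ \sup_{\mu\in\mathcal P(\mathbb B)}\mathbb E_\mu W(\tilde\mu,\mu).$$

The infimum is over all measurements (POVMs) on $\rho_\mu^{\otimes N}$ with outcome $\tilde\mu\in\mathcal P(\mathbb B)$. The *camera risk* $\mathcal D(N,R)$ is defined in the same way, with $\tilde\mu$ computed from $N$ independent samples of $f_\mu$. We write $\mathcal Q_k(N,R)$ for the quantum risk over objects with at most $k$ atoms.

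The factor $R$ expresses the error in physical units. Clearly $\mathcal Q\le\mathcal D$.

### 2.3 The constant $\kappa_q$

For $\nu\in\mathcal P(\mathbb T^q)$, let $\hat\nu(j)=\int e^{-ij\cdot u}d\nu(u)$.

**Definition 2.2.** An *$\Omega$-fibre* is a nonempty set consisting of all $\nu\in\mathcal P(\mathbb T^q)$ with prescribed values of $\hat\nu(j)$ for $|j|<\Omega$. Taking the supremum over all $\Omega$-fibres $\mathcal F$, we set

$$\tau(\Omega)=\sup_{\mathcal F}\ \min_{\sigma\in\mathcal P(\mathbb T^q)}\ \sup_{\nu\in\mathcal F}W(\sigma,\nu),\qquad \kappa_q=\sup_{\Omega>0}\Omega\,\tau(\Omega).$$

A minimizing $\sigma$ exists by compactness, and is called a *centre* of $\mathcal F$.

## 3. Main theorems

**Proposition 3.1.** *We have $\pi\sqrt q/2\le\kappa_q<\infty$ and $\kappa_1=\pi/2$.*

In the first two theorems $N\to\infty$, and $R$ may vary with $N$ subject to

$$|\log R|=o(\log N).\tag{3.1}$$

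**Theorem 3.1 (narrow field).** *Assume (3.1) and $R/(\log N)^b\to0$. Let $m>R^{1/b}$ be the solution of $(m^b/R)^m=N$. For both instruments,*

$$\mathcal Q(N,R)\sim\frac{\kappa_qR}{m},\qquad \mathcal D(N,R)\sim\frac{2\kappa_qR}{m}.$$

*In particular, this holds for fixed $R$, with $m\sim\log N/(b\log\log N)$.*

**Theorem 3.2 (wide field).** *Assume (3.1) and $R/(\log N)^b\to\infty$. Then*

$$\mathcal Q(N,R)\sim\frac{\kappa_q}{K_Q},\qquad\mathcal D(N,R)\sim\frac{\kappa_q}{K_D},$$

*where $K_Q=K_D=2$ for (A), while $K_Q=\sqrt{2\log N}$ and $K_D=\sqrt{\log N}$ for (G).*

For finitely many sources, the gain over a camera can be a power of $N$.

**Theorem 3.3 (point sources).** *Fix $k\ge1$ and $R>0$. For both instruments and all $N\ge1$,*

$$c\,N^{-1/(2k)}\le\mathcal Q_k(N,R)\le c'N^{-1/(2k)}.$$

**Example 3.1.** For a slit, the shortest period transmitted to the image is $\pi$, which is Abbe's limit. In a wide field, the best possible error tends to $\pi/4$, a quarter of this period, and a camera attains it. In a fixed field the limit can be passed. The best error is then asymptotic to $(\pi R/2)\log\log N/\log N$, half that of a camera.

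**Example 3.2.** For (G) and $k=2,3,4$ sources of unknown positions and brightness, the camera rates are $N^{-1/6},N^{-1/10},N^{-1/14}$. The quantum rates are $N^{-1/4},N^{-1/6},N^{-1/8}$.

**Remark 3.1.** The lower bounds allow joint measurements, while the upper bounds measure one photon at a time. Only Theorem 3.3 uses adaptivity.

## 4. Algorithmic considerations

### 4.1 Measuring a square

Let $T(x)=\sum_j\phi_je^{-i\xi_j\cdot x}$ be a finite sum with $\sum|\phi_j|^2\le1$. Let $U\subset\mathbb R^q$ be such that the sets $\xi_j+U$ are disjoint and $|\hat\psi|^2\ge p>0$ on them. Define $V:L^2(\mathbb R^q)\to L^2(U)$ by

$$Vu(\xi)=\sqrt p\,\sum_j\phi_j\,\frac{\hat u(\xi+\xi_j)}{\hat\psi(\xi+\xi_j)}.$$

The Cauchy–Schwarz inequality gives $\|V\|\le1$. Hence $\{V^*V,\,I-V^*V\}$ is a measurement, and we call its first outcome a *click*. Since $V\psi_x(\xi)=\sqrt p\,e^{-i\xi\cdot x}T(x)$,

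$$\operatorname{Prob}(\text{click})=p\,|U|\int|T(Ry)|^2\,d\mu(y).\tag{4.1}$$

### 4.2 Squares of polynomials

Given $n\ge1$, put

$$\omega=\min\Big\{\frac{n^{-b}}{2\sqrt q},\frac1R\Big\},\qquad s(y)=\Big(\frac{\sin(\omega Ry_i)}{\omega R}\Big)_{i=1}^q.$$

Then $s(\mathbb B)\subset\mathbb B$. There is a map $\iota:\mathbb T^q\to\mathbb B$ with Lipschitz constant at most $1/\cos(\omega R)$ and $\iota\circ s=\mathrm{id}$ on $\mathbb B$. To obtain it, fold each coordinate by $u\mapsto\arcsin(\sin u)$, project onto the cube $s([-1,1]^q)$, invert $s$, and project onto $\mathbb B$. Omitting the two middle steps gives a $1$-Lipschitz retraction of $\mathbb T^q$ onto $\mathbb B$.

Let $g\in\Pi_n$ with $\|g\|_{\mathbb B}\le1$. Chebyshev's extremal inequality gives $|g(u)|\le(2|u|)^n$ for $|u|\ge1$. Thus $g(s(x/R))$ is a trigonometric polynomial bounded by $B=(2\sqrt q/(\omega R))^n$, with frequencies $\omega j$, $|j|_\infty\le n$.

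By Parseval's identity, (4.1) applies to $T=g(s(\cdot/R))/B$ and $U=[0,\omega)^q$. All the translates of $U$ lie in $\{|\xi|\le n^{1-b}\}$, where $|\hat\psi|^2\ge e^{-cn}$ for both instruments. We obtain a measurement with

$$\operatorname{Prob}(\text{click})=\theta\int g^2\,d(s_\#\mu),\qquad\theta=e^{-cn}\omega^qB^{-2}.\tag{4.2}$$

Apply it to $L$ photons and divide the number of clicks by $\theta L$. This estimates $\int g^2d(s_\#\mu)$ without bias, and

$$\text{variance}\ \le\ \frac1{\theta L}\int g^2\,d(s_\#\mu).\tag{4.3}$$

### 4.3 Refining the measurement across rounds

For $k$ point sources, take $n=k$ and give $\Pi_k$ the inner product of $L^2(\lambda)$. For $\nu\in\mathcal P(\mathbb B)$, let $M_\nu(g)=\int g^2d\nu$. For a quadratic form $A$ on $\Pi_k$, let $\Delta(A,\nu)$ be the least $\Delta\ge0$ such that

$$|A(g)-M_\nu(g)|\le\Delta\sqrt{M_\nu(g)}+\Delta^2\quad\text{for all unit vectors }g.\tag{4.4}$$

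**Algorithm 1.** Start with $A_0=0$. For $i=1,2,\dots$, while enough photons remain:

1. Choose an orthonormal eigenbasis $(e_r)$ of $A_{i-1}$.
2. For each pair $(r,t)$ and each sign, estimate $M_{s_\#\mu}(e_r\pm e_t)$ from $2^i$ new photons. Use (4.2), after dividing the polynomial by a fixed constant.
3. Let $a_{rt}$ be a quarter of the difference of the two estimates, and set $A_i(\sum g_re_r)=\sum a_{rt}g_rg_t$.

Let $A$ be the last form obtained. Choose $\nu'\in\mathcal P(\mathbb B)$ with at most $k$ atoms that minimizes $\Delta(A,\nu')$ to within $N^{-1/2}$. Output $\iota_\#\nu'$.

## 5. Proofs

Section 5.1 collects standard facts and the properties of the instruments. Section 5.2 proves Proposition 3.1 and the reductions to the torus. The theorems are proved in Section 5.3.

### 5.1 Background

We use four classical facts of approximation theory [20].

**(B1)** If a univariate polynomial $g$ of degree at most $n$ is bounded by $1$ on $[-1,1]$, then $|g(it)|\le(t+\sqrt{1+t^2})^n\le e^{nt}$ for $t\ge0$.

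**(B2)** On a fixed ball $X\subset\mathbb B$, we have $\|g\|_X^2\le cn^{2q}\int_Xg^2d\lambda$ for $g\in\Pi_n$. This follows from Markov's inequality for the gradient.

**(B3)** Fix $\delta\in(0,1)$. If $|\xi|\le(1-\delta)n$, some complex polynomial of degree at most $n$ approximates $e^{i\xi\cdot y}$ on $\mathbb B$ to within $ce^{-c'n}$. The absolute values of its coefficients sum to at most $c^n$. Indeed, truncating the Chebyshev series of $t\mapsto e^{i|\xi|t}$ gives an error at most $2e^{|\xi|\sinh r-nr}/(e^r-1)$ for every $r>0$.

**(B4)** (Favard, Akhiezer–Krein.) Let $\beta$ be $2\pi$-periodic, with $\beta(u)=(\pi-u)/(2\pi)$ on $(0,2\pi)$. For each integer $n\ge1$, there is a real trigonometric polynomial $\beta_n$ of degree less than $n$ with $\int_0^{2\pi}|\beta-\beta_n|=\pi/(2n)$.

We also use three standard bounds on the total variation distance (TV) between the laws of an outcome under two hypotheses; see [21] for the quantum ones.

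* For $N$ copies of states $\rho,\rho'$, we have $\mathrm{TV}\le N\|\rho-\rho'\|_1$.
* If $\Psi,\Psi'$ are purifications of $\rho,\rho'$ in a common space, then $\mathrm{TV}\le(1-|\langle\Psi,\Psi'\rangle|^{2N})^{1/2}\le\sqrt N\|\Psi-\Psi'\|$.
* For $N$ samples from densities $f,f'$, we have $\mathrm{TV}^2\le N\int(\sqrt f-\sqrt{f'})^2$. The integrand is at most $\min\{|f-f'|,(f-f')^2/f'\}$.

**Proposition 5.1.** *Let $n\ge1$ and let $v$ be a unit vector. For both instruments:*

*(a) $\|\partial_v^n\psi\|_{L^2}\le(cn^{1-b})^n$.*

*(b) $\chi(\xi)\ge e^{-cn}$ for $|\xi|\le n^{1-b}$.*

*(c) If $|z|\le R\le n^b$, then*

$$\int\frac{|\partial_v^nh(x-z)|^2}{f_\lambda(x)}\,dx\le(1+R^{-2})(cn^{1-b})^{2n}.$$

**Proof.** For (G), $|\hat\psi|^2$ is the normal density with covariance $I/4$, and $\chi(\xi)=e^{-|\xi|^2/2}$. For (A), $\chi(\xi)$ is the relative volume of $\mathbb B\cap(\xi+\mathbb B)$. These descriptions give (b) and, by Plancherel's theorem, (a).

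We prove (c) first for (G). Here $f_\lambda(x)\ge h(x-z)e^{-2R|x-z|-2R^2}$. With $G$ a standard normal vector and $\mathrm{He}_n$ the monic Hermite polynomial, the integral is at most

$$e^{2R^2}\,\mathbb E\big[\mathrm{He}_n(v\cdot G)^2e^{2R|G|}\big]\le3^nn!\,e^{c(1+R^2)}.$$

The last step uses the Cauchy–Schwarz inequality and hypercontractivity. Since $R^2\le n$, this suffices.

For (A), put $w(x)=(1+|x|)^{-(q+1)/2}$. Up to a common constant, $\psi=|x|^{-q/2}J_{q/2}(|x|)$ and $|\nabla\psi|=|x|^{-q/2}|J_{q/2+1}(|x|)|$. These Bessel functions have no common positive zero, and their asymptotics give

$$c\,w\le|\psi|+|\nabla\psi|\le c'w.$$

Both $\psi$ and $h$ are band-limited, so $\partial_v$ acts on them and on their derivatives as convolution with a Schwartz function. Hence $|\partial_v^n\psi|\le c^nw$ and $|\partial_v^nh|\le c^nw^2$.

By Taylor's formula, the mean of $\psi^2$ over the ball of radius $r$ about $x$ is at least $cr^2w(x)^2$, for all $r$ up to a small constant $r_0$. Taking $r=\min(R,r_0)$ gives $f_\lambda\ge cr^2(r/R)^qw^2$. Also $w(x-z)^2\le(1+R)^{q+1}w(x)^2$. Since $w^2$ is integrable and $R\le n$, part (c) follows. ∎

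### 5.2 Preparatory results

**Proof of Proposition 3.1.** The only $1$-fibre is $\mathcal P(\mathbb T^q)$, whose diameter is $\pi\sqrt q$. Thus $\kappa_q\ge\tau(1)\ge\pi\sqrt q/2$.

For finiteness, it suffices to treat $\Omega\ge2$. We square a localized kernel, as in [1]. Let $H:[0,\infty)\to[0,1]$ be smooth, equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$. Put $\Phi(u)=\sum_jH(2|j|/\Omega)e^{ij\cdot u}$. Poisson summation gives $|\Phi(u)|\le c\Omega^q(1+\Omega|u|)^{-q-1}$ on $[-\pi,\pi]^q$, and Parseval's identity gives $\int\Phi^2\ge c\Omega^q$.

The probability density $\Phi^2/\int\Phi^2$ therefore has first absolute moment at most $c/\Omega$. Its convolution with $\nu$ is within $c/\Omega$ of $\nu$ and depends only on the fibre of $\nu$. Hence $\tau(\Omega)\le c/\Omega$.

Now let $q=1$ and $n=\lceil\Omega\rceil$. On $\mathbb R$, define

$$F(u)=\frac u{2\pi}+(\beta*\nu)(u),\qquad G(u)=\frac u{2\pi}+(\beta_n*\nu)(u).$$

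Then $dF$ is the periodic lift of $\nu$, while $G$ depends only on the fibre. For $E\in\{F,G\}$, put

$$a_E(t)=\int_{\mathbb R}\big(\mathbf 1\{E(u)\le t\}-\mathbf 1\{u<0\}\big)\,du.$$

The region between the graphs of $F$ and $G$ is invariant under translation by $(2\pi,1)$. Computing its area in two fundamental strips and using (B4), we get

$$\int_0^1|a_F-a_G|\,dt\le\int_0^{2\pi}|F-G|\,du\le\frac{\pi}{2n}.$$

The quantile function $a_F$, taken modulo $2\pi$, maps the uniform measure on $[0,1]$ to $\nu$. The corresponding image under $a_G$ is thus a probability measure within $\pi/(2n)$ of $\nu$. Hence $\tau(\Omega)\le\pi/(2\Omega)$. ∎

**Lemma 5.1.** *Let $\Omega\to\infty$. Suppose that each $\hat\nu(j)$ with $0<|j|<\Omega$ can be estimated with mean absolute error $O(\Omega^{-q-4})$, uniformly over a class of measures $\nu\in\mathcal P(\mathbb T^q)$. Then some estimator $\tilde\nu$ satisfies $\mathbb EW(\tilde\nu,\nu)\le(\kappa_q+o(1))/\Omega$ uniformly over this class.*

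**Proof.** Let $a_j$ be the estimates. We may assume that $a_{-j}=\overline{a_j}$. By rounding, we may also assume that they take countably many values, so no question of measurability arises.

Put $\eta=\Omega^{-2}$. Let $\tilde\nu$ be a centre of the fibre with coefficients $a_j/(1+\eta)$, $j\ne0$, if this fibre exists, and let it be arbitrary otherwise.

By Markov's inequality, $\sum|a_j-\hat\nu(j)|\le\eta$ with probability $1-O(\Omega^{-2})$. On this event,

$$\nu'=\frac1{1+\eta}\Big(\nu+\Big(\eta+\sum_{0<|j|<\Omega}(a_j-\hat\nu(j))e^{ij\cdot u}\Big)\frac{du}{(2\pi)^q}\Big)$$

is a probability measure in that fibre, and $W(\nu,\nu')\le c\eta$. Hence $\mathbb EW(\tilde\nu,\nu)\le\tau(\Omega)+O(\Omega^{-2})$. ∎

For $0<a<1/4$, call two objects *$(n,a)$-twins* if they have the same moments up to degree $n$, both dominate $\lambda/(4n^2)$, and they coincide outside $(1-a)\mathbb B$.

**Lemma 5.2.** *Let $n=n_N\to\infty$, and let $\tilde\mu$ be a sequence of estimators. Suppose that, for each fixed $a$, the laws of $\tilde\mu$ under any two $(n,a)$-twins are within $o(1/n)$ in total variation, uniformly. Then*

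$$\sup_\mu\mathbb E_\mu W(\tilde\mu,\mu)\ge\frac{\kappa_q-o(1)}n.$$

**Proof.** Fix $a$ and $\Omega$. Put $X=(1-a)\mathbb B$ and $\ell=\lceil n/((1-3a)\Omega)\rceil$. Fix a smooth probability density $w$ supported in $a\mathbb B$. We will turn every $\Omega$-fibre into a family of twins.

*Step 1.* Let $S=2q+2$. We claim that, for $g\in\Pi_n$ and $|\xi|\ge n/(1-3a)$,

$$\Big|\int w(y)g(y)e^{i\xi\cdot y}dy\Big|\le c\,|\xi|^{-S-1}\|g\|_X.\tag{5.1}$$

Let $v=\xi/|\xi|$ and $G(z)=g(z)e^{i\xi\cdot z}$. For $y\in a\mathbb B$, the segment through $y$ in direction $v$ with half-length $1-2a$ lies in $X$. By (B1), for $t\ge0$,

$$|G(y+itv)|\le\|g\|_X\,e^{nt/(1-2a)-t|\xi|}\le\|g\|_X\,e^{-at|\xi|}.$$

Define

$$I(t)=\int\sum_{r=0}^S\frac{(it)^r}{r!}\,\partial_v^rw(y)\,G(y+itv)\,dy.$$

On differentiating and integrating by parts, the sum telescopes:

$$I'(t)=-i\,\frac{(it)^S}{S!}\int\partial_v^{S+1}w(y)\,G(y+itv)\,dy.$$

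Since $I(t)\to0$ as $t\to\infty$, we get $|I(0)|\le c\|g\|_X\int_0^\infty t^Se^{-at|\xi|}dt$. This proves (5.1).

*Step 2.* For $\nu\in\mathcal P(\mathbb T^q)$, the series $\sum_j\hat\nu(j)e^{i\ell j\cdot y}$ represents a positive periodic measure on $\mathbb R^q$. Let $\sigma_\nu$ be its product with $w$.

Take an $\Omega$-fibre $\mathcal F$ and a member $\nu_0$. For $\nu\in\mathcal F$, the two series differ only in terms with $|j|\ge\Omega$. So (5.1) gives

$$\Big|\int g\,d(\sigma_{\nu_0}-\sigma_\nu)\Big|\le cn^{-2q-3}\|g\|_X,\qquad g\in\Pi_n.$$

Let $p_\nu\in\Pi_n$ satisfy $\int_Xgp_\nu\,d\lambda=\int g\,d(\sigma_{\nu_0}-\sigma_\nu)$ for all $g\in\Pi_n$. Taking $g=p_\nu$ and using (B2), we find $\|p_\nu\|_X\le cn^{-3}$. Define

$$\mu_\nu=Z^{-1}\big(\sigma_\nu+(p_\nu\mathbf 1_X+n^{-2})\lambda\big),\qquad Z=\sigma_{\nu_0}(\mathbb B)+n^{-2}.$$

Let $P(y)=\ell y\bmod2\pi$. The measure $P_\#\sigma_\nu$ has density

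$$(2\pi/\ell)^q\sum_{j\in\mathbb Z^q}w\big((u+2\pi j)/\ell\big)$$

with respect to $\nu$. This Riemann sum tends to $1$ uniformly in $u$. Hence $Z\to1$ and $W(P_\#\mu_\nu,\nu)\to0$, uniformly in $\mathcal F$ and $\nu$. For large $n$, any two of the $\mu_\nu$ with $\nu\in\mathcal F$ are $(n,a)$-twins.

*Step 3.* Let $\varrho=\sup_\mu\mathbb E_\mu W(\tilde\mu,\mu)$, and let $\bar\mu$ be the mean of $\tilde\mu$ when the object is $\mu_{\nu_0}$. Convexity and the hypothesis give $W(\bar\mu,\mu_\nu)\le\varrho+o(1/n)$ for all $\nu\in\mathcal F$. Since $P$ is $\ell$-Lipschitz,

$$\sup_{\nu\in\mathcal F}W(P_\#\bar\mu,\nu)\le\ell\varrho+o(1).$$

Thus $\tau(\Omega)\le\ell\varrho+o(1)$, and $\liminf n\varrho\ge(1-3a)\Omega\tau(\Omega)$. Let $a\to0$ and take the supremum over $\Omega$. ∎

**Lemma 5.3.** *If $\mu,\mu'$ are $(n,a)$-twins and $R\le n^b$, then*

$$\|\rho_\mu-\rho_{\mu'}\|_1\le\Big(\frac{cR}{n^b}\Big)^n,\qquad\int\frac{(f_\mu-f_{\mu'})^2}{f_{\mu'}}\le(1+R^{-2})\Big(\frac{cR}{n^b}\Big)^{2n}.$$

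**Proof.** Expand $t\mapsto|\psi_{tRy}\rangle\langle\psi_{tRy}|$ about $0$ and evaluate at $t=1$. The terms of order less than $n$ are polynomials in $y$, and integrate to zero against $\mu-\mu'$. By Leibniz's rule and Proposition 5.1(a), the $n$-th derivative has trace norm at most $(cRn^{1-b})^n$. Dividing by $n!$ gives the first bound.

For the second, expand $t\mapsto h(x-tRy)$ with the integral form of the remainder. Estimate the remainder in $L^2(dx/f_\lambda)$ by Minkowski's inequality and Proposition 5.1(c). Then use $f_{\mu'}\ge f_\lambda/(4n^2)$. ∎

**Lemma 5.4.** *Fix $k$. Suppose that $\nu,\nu'\in\mathcal P(\mathbb B)$ have at most $k$ atoms each, and that*

$$\big|\,\|g\|_{L^2(\nu)}-\|g\|_{L^2(\nu')}\big|\le D\|g\|_{\mathbb B},\qquad g\in\Pi_k.$$

*Then $W(\nu,\nu')\le cD^{1/k}$.*

**Proof.** A union bound on the sphere gives a unit vector $v$ with $|v\cdot(y-y')|\ge c|y-y'|$ for all pairs of atoms. Projection onto $v$ preserves the hypothesis and reduces $W$ by at most a constant factor. So we may assume $q=1$.

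Let $\varpi$ be the monic polynomial whose simple zeros are the atoms of $\nu'$. The hypothesis gives $\|\varpi\|_{L^2(\nu)}\le2^kD$. For $k=1$, this proves the lemma.

Let $k\ge2$, and let $t\in[-1,1]$ be at distance $d(t)>0$ from the atoms of $\nu'$. Choose smooth functions $0\le\phi_-\le\mathbf 1_{(-\infty,t]}\le\phi_+\le1$ that equal the indicator at distance at least $d(t)$ from $t$. We may arrange that $|\phi_\pm^{(j)}|\le cd(t)^{-j}$ for $j\le k$.

Let $g_\pm$ be the Lagrange interpolant of $\phi_\pm$ at the atoms of $\nu'$. Newton's formula and its remainder give, on $[-1,1]$,

$$|g_\pm|\le cd(t)^{-k},\qquad|\phi_\pm-g_\pm|\le cd(t)^{-k}|\varpi|.$$

It follows that $\big|\,\|\phi_\pm\|_{L^2(\nu)}-\|\phi_\pm\|_{L^2(\nu')}\big|\le cDd(t)^{-k}$. These norms are at most $1$, and $\|\phi_\pm\|^2_{L^2(\nu')}=\nu'([-1,t])$. So the two distribution functions differ at $t$ by at most $cDd(t)^{-k}$. Therefore

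$$W(\nu,\nu')\le\int_{-1}^1\min\{1,cDd(t)^{-k}\}\,dt\le cD^{1/k}.\qquad∎$$

### 5.3 Proofs of the main theorems

**Proof of Theorem 3.1.** Put $\Lambda=m^b/R$, so that $N=\Lambda^m$. Condition (3.1) forces $m\to\infty$. If $\Lambda$ were bounded along a subsequence, we would have $\log N\le cm\le c'R^{1/b}$, contrary to the hypothesis. So $\Lambda\to\infty$.

Fix $\delta\in(0,1/4)$. Call a quantity *negligible* if it is $O(C^{-m})$ for every $C>1$.

*Upper bounds.* Take $n=\lfloor(1-\delta)m/2\rfloor$ in Section 4.2, and put $\nu=s_\#\mu$. For large $N$ we have $\omega=n^{-b}/(2\sqrt q)$ and $\theta\ge(cR/n^b)^{2n}$. Also $\omega R\to0$. For any constant $c$, the quantity

$$\varepsilon=\frac{(cn^b/R)^n}{\sqrt N}\le(c')^m\Lambda^{-\delta m/2}$$

is negligible.

Consider first the quantum case. Every monomial of degree at most $2n$ is a product $u^\alpha u^{\alpha'}$ of monomials of degree at most $n$. It therefore equals $g_+^2-g_-^2$, where $g_\pm=(u^\alpha\pm u^{\alpha'})/2$. Divide the photons equally among these squares, of which there are at most $2(2n+1)^q$. By (4.3), every moment of $\nu$ of degree at most $M=2n$ is estimated with mean error at most $\varepsilon$.

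For the camera, let $|\alpha|\le n$. Then $s(x/R)^\alpha$ is a combination of the functions $e^{i\omega j\cdot x}$, $|j|_\infty\le n$, with coefficients of total absolute value at most $(\omega R)^{-n}$. For a sample $Y$ of $f_\mu$, the variable $e^{i\omega j\cdot Y}/\chi(\omega j)$ has mean $\int e^{i\omega j\cdot Ry}d\mu$. By Proposition 5.1(b), every moment of $\nu$ of degree at most $M=n$ is estimated with mean error at most $\varepsilon$.

In either case, (B3) gives estimates of $\hat\nu(j)$, for $|j|<(1-\delta)M$, with mean error at most $ce^{-c'M}$. Apply Lemma 5.1 and then the map $\iota$, whose Lipschitz constant tends to $1$. The risk is at most

$$\frac{(\kappa_q+o(1))R}{(1-\delta)M}.$$

Letting $\delta\to0$ gives both upper bounds.

*Lower bounds.* Let $n=\lceil(1+\delta)m\rceil$. By Lemma 5.3, the outcomes of any measurement under two twins satisfy

$$\mathrm{TV}\le N(cR/n^b)^n\le c^m\Lambda^{-\delta m}.$$

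For the camera, let $n=\lceil(1+\delta)m/2\rceil$ instead. Since $1/R\le\Lambda$ for large $N$,

$$\mathrm{TV}^2\le N(1+R^{-2})(cR/n^b)^{2n}\le c^m\Lambda^{2-\delta m}.$$

Both bounds are negligible. Lemma 5.2 gives a risk of at least $(\kappa_q-o(1))R/n$ in each case. Let $\delta\to0$. ∎

**Proof of Theorem 3.2.** Fix $\delta\in(0,1/4)$, and let $K$ stand for $K_Q$ or $K_D$. The hypotheses give $RK/\log N\to\infty$ and $RK=N^{o(1)}$. Since $\mathcal Q\le\mathcal D$, for (A) we need only the camera upper bound and the quantum lower bound.

*Upper bounds.* Regard $\mu$ as a measure on $\mathbb T^q$. Let $0<|j|<\Omega=(1-\delta)RK$, and put $\xi=j/R$.

For the camera, $\chi(\xi)\ge N^{-(1-\delta)/2}$ for both instruments when $N$ is large. Averaging $e^{-i\xi\cdot Y}/\chi(\xi)$ estimates $\hat\mu(j)$ with mean error at most $N^{-\delta/2}$.

For the quantum case of (G), apply (4.1) to $T(x)=\cos(\xi\cdot x/2-\varphi)$ with $\varphi\in\{0,\pi/4\}$. Take for $U$ the open ball of radius $1/(2R)$ about $0$. Since $|\hat\psi(\zeta)|^2=ce^{-2|\zeta|^2}$, we may take $p=N^{-1+\delta}$ for large $N$. The two functions $2T^2-1$ are $\cos(\xi\cdot x)$ and $\sin(\xi\cdot x)$. Divide the photons among these $N^{o(1)}$ measurements. As in (4.3), each $\hat\mu(j)$ is estimated with mean error at most $N^{-\delta/2+o(1)}$.

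Lemma 5.1 and the $1$-Lipschitz retraction onto $\mathbb B$ now bound the risk by $(\kappa_q+o(1))/((1-\delta)K)$.

*Lower bounds.* Let $n=\lceil(1+2\delta)RK\rceil$, and let $\mu,\mu'$ be $(n,a)$-twins. Put $z(\xi)=\int e^{-i\xi\cdot Ry}d(\mu-\mu')(y)$. Then $|z|\le2$ everywhere. Since $n/\log N\to\infty$, (B3) gives, for large $N$,

$$|z(\xi)|\le N^{-2}\qquad\text{for }|\xi|\le(1+\delta)K.\tag{5.2}$$

Take first $K=K_Q$. In Fourier variables, $\rho_\mu-\rho_{\mu'}$ has the kernel $\hat\psi(\xi)\hat\psi(\xi')z(\xi-\xi')$. If $\xi,\xi'$ are independent with density $|\hat\psi|^2$, then the Hilbert–Schmidt norm satisfies

$$\|\rho_\mu-\rho_{\mu'}\|_2^2\le N^{-4}+4\operatorname{Prob}\big(|\xi-\xi'|>(1+\delta)K\big).$$

The probability is zero for (A). For (G), $\xi-\xi'$ is normal with covariance $I/2$, and the probability is at most $N^{-2-3\delta}$ for large $N$.

To pass to the trace norm, let $d=\lceil CR^{1/b}\rceil$ for a large constant $C$. By Taylor's formula and Proposition 5.1(a), every $\psi_x$ with $|x|\le R$ is within $e^{-d}$ of the span of the derivatives of $\psi$ of order less than $d$. This span has dimension at most $d^q=N^{o(1)}$, and $d/\log N\to\infty$. Compressing to it gives

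$$\|\rho_\mu-\rho_{\mu'}\|_1\le d^{q/2}\|\rho_\mu-\rho_{\mu'}\|_2+4e^{-d}\le N^{-1-\delta}.$$

Hence $\mathrm{TV}\le N^{-\delta}=o(1/n)$ for every measurement.

Take next the camera for (G), with $K=\sqrt{\log N}$. Fourier inversion and (5.2) give

$$\sup|f_\mu-f_{\mu'}|\le c\int|z(\xi)|e^{-|\xi|^2/2}d\xi\le N^{-1/2-\delta}.$$

On $\{|x|\le R\}$ we have $f_{\mu'}\ge cR^{-q}n^{-2}$. The twins coincide outside $(1-a)\mathbb B$, and $R^2/\log N\to\infty$. So, with $G$ a standard normal vector,

$$\int_{|x|>R}|f_\mu-f_{\mu'}|\le2\operatorname{Prob}(|G|\ge aR)\le N^{-2}.$$

It follows that $\int(\sqrt{f_\mu}-\sqrt{f_{\mu'}})^2\le N^{-1-2\delta+o(1)}$, and again $\mathrm{TV}=o(1/n)$.

In both cases, Lemma 5.2 bounds the risk below by $(\kappa_q-o(1))/((1+2\delta)K)$. Let $\delta\to0$. ∎

**Proof of Theorem 3.3.**

*Upper bound.* We may assume that $N$ is large. Run Algorithm 1, and write $\nu=s_\#\mu$, $M=M_\nu$ and $\Delta_i=\Delta(A_i,\nu)$. Note that $\Delta_0\le c$.

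Consider round $i$, and put $A=A_{i-1}$ and $\Delta=\Delta_{i-1}$. For a unit vector $g=\sum g_re_r$, (4.4) gives

$$\tfrac12M(g)-\tfrac32\Delta^2\le A(g)\le\tfrac32M(g)+\tfrac32\Delta^2.$$

Since $(e_r)$ diagonalizes $A$,

$$\sum_rg_r^2M(e_r)\le2A(g)+3\Delta^2\le3M(g)+6\Delta^2.\tag{5.3}$$

Given the earlier rounds, $a_{rt}$ has mean $m_{rt}=\int e_re_t\,d\nu$. By (4.3), its variance is at most $c2^{-i}(M(e_r)+M(e_t))$. Hence

$$Z=\sum_{r,t}\frac{|a_{rt}-m_{rt}|}{\sqrt{M(e_r)}+\sqrt{M(e_t)}}\qquad(\text{with }0/0=0)$$

satisfies $\mathbb EZ\le c2^{-i/2}$. The Cauchy–Schwarz inequality and (5.3) give, for every unit vector $g$,

$$|A_i(g)-M(g)|\le2Z\sum_r|g_r|\sum_t|g_t|\sqrt{M(e_t)}\le cZ\big(\sqrt{M(g)}+\Delta\big).$$

Therefore $\Delta_i\le cZ+\sqrt{cZ\Delta_{i-1}}\le c'Z+\Delta_{i-1}/2$. By induction, $\mathbb E\Delta_i\le c2^{-i/2}$.

The last round $I$ satisfies $2^I\ge cN$. Thus $\Delta_*=\Delta_I+N^{-1/2}$ has mean at most $cN^{-1/2}$, and (4.4) holds with $A_I$ and $\Delta_*$ for both $\nu$ and $\nu'$.

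For a unit vector $g$, put $x=\|g\|_{L^2(\nu)}$ and $x'=\|g\|_{L^2(\nu')}$. Then $|x^2-x'^2|\le\Delta_*(x+x')+2\Delta_*^2$, which forces $|x-x'|\le2\Delta_*$. Lemma 5.4 and Jensen's inequality give

$$\mathbb EW(\iota_\#\nu',\mu)\le c\,\mathbb EW(\nu',\nu)\le c\,\mathbb E\Delta_*^{1/k}\le cN^{-1/(2k)}.$$

*Lower bound.* Put mass $2^{2-2k}\binom{2k-1}{j}$ at the point $j/(2k)$, for $0\le j\le2k-1$. The even and odd indices give distinct probability measures $\nu$ and $\nu'$, with $k$ atoms each. A finite difference of order $2k-1$ annihilates polynomials of lower degree, so their moments agree up to degree $2k-2$. Consequently, $L^2(\nu)$ and $L^2(\nu')$ can be identified with one Hilbert space $\mathcal H$: the univariate polynomials of degree less than $k$, with their common inner product.

Fix a unit vector $v$ and $0<r\le1$. Let $\mu,\mu'$ be the images of $\nu,\nu'$ under $t\mapsto rtv$. Then $W(\mu,\mu')=cr$.

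The function $t\mapsto\psi_{Rrtv}$, regarded as an element of $L^2(\mathbb R^q)\otimes L^2(\nu)$, is a purification $\Psi$ of $\rho_\mu$. Using $\nu'$ gives a purification $\Psi'$ of $\rho_{\mu'}$. Both are within $cr^k$ of the same vector

$$\sum_{j<k}\frac{(-Rr)^j}{j!}\,\partial_v^j\psi\otimes t^j\ \in\ L^2(\mathbb R^q)\otimes\mathcal H.$$

So every measurement has $\mathrm{TV}\le c\sqrt N\,r^k$. Choose $r=c'N^{-1/(2k)}$ with $c'$ small enough that this is at most $1/2$. By the triangle inequality, the expected errors of any estimator at $\mu$ and $\mu'$ then sum to at least $W(\mu,\mu')/2$. ∎

## 6. Conclusions

Reading a squared kernel as a detection probability leads to asymptotically optimal measurements for incoherent imaging. For an arbitrary object, they halve the error of a camera in a narrow field. In a wide field behind a clear aperture, no measurement improves on the camera to first order. For $k$ point sources, the optimal rate is $N^{-1/(2k)}$.

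We have not treated the transition range, where $R$ is comparable to $(\log N)^b$. Nor have we evaluated $\kappa_q$ for $q\ge2$, although the factors $2$, $\sqrt2$ and $1$ do not depend on its value. Theorems 3.1 and 3.2 are asymptotic worst-case statements, and particular objects may admit larger gains.
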